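\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Et}{\widetilde{E}}
\allowdisplaybreaks

\begin{document}

\title{A short proof of Xu's perturbation bounds\\ for an $L^2$-orthogonal projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least squares methods and many other computations depend on the $L^2$-orthogonal projection onto the column space of a matrix, and hence on its sensitivity to errors in that matrix. For two nonzero complex matrices of the same size and arbitrary ranks, Xu obtained upper, lower, and combined bounds for the Frobenius distance between the associated projections by computing with singular value decompositions. We give short, self-contained proofs of these bounds, with the same hypotheses and constants. The argument rests on one Pythagorean identity and the symmetries of the problem, and it uses no matrix factorization. It also shows that the combined bounds follow from the separate ones for all admissible parameters. An example compares the separate bounds.
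\end{abstract}

\section{Introduction}

Solving a linear least squares problem amounts to projecting a vector orthogonally onto the column space of a matrix, and the same projection appears in eigenvalue solvers and in low-rank approximation. Since the matrix usually carries measurement or rounding errors, one wants to know how far the projection can move. This question has a long history; see, e.g., \cite{Wedin,Stewart,Sun,Chen,Li,Xu}.

We write $\mathbb{C}^{m\times n}_r$ for the complex $m\times n$ matrices of rank $r$. A matrix $M$ has conjugate transpose $M^*$, Moore--Penrose inverse $M^\dagger$, Frobenius norm $\|M\|_F$, and spectral norm $\|M\|_2$. The projection onto its column space is $P_M=MM^\dagger$, so that $P_{M^*}=M^\dagger M$, and we put $P_M^\perp=I-P_M$. As in \cite{Xu}, \emph{we always assume that $A\in\mathbb{C}^{m\times n}_r$ and $B\in\mathbb{C}^{m\times n}_s$ with $r,s\ge1$}. We set
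\[
E=B-A,\qquad \Et=B^\dagger-A^\dagger,\qquad
D=\|P_B-P_A\|_F^2,\qquad D_*=\|P_{B^*}-P_{A^*}\|_F^2.
\]

We recall three earlier estimates in the form quoted in \cite{Xu}. Sun \cite{Sun} proved that
\[
D\le\big(\|A^\dagger\|_2^2+\|B^\dagger\|_2^2\big)\|E\|_F^2.
\]
Chen et al.\ \cite{Chen} sharpened this to
\begin{equation}\label{chen}
D\le\|EA^\dagger\|_F^2+\|EB^\dagger\|_F^2,
\end{equation}
and Li et al.\ \cite{Li} found a different refinement,
\begin{equation}\label{li}
D\le\big(\|A^\dagger\|_2^2+\|B^\dagger\|_2^2\big)\|E\|_F^2
-\frac{\|B^\dagger\|_2^2}{\|A^\dagger\|_2^2}\|A^\dagger E\|_F^2
-\frac{\|A^\dagger\|_2^2}{\|B^\dagger\|_2^2}\|B^\dagger E\|_F^2.
\end{equation}
The last two papers also contain combined bounds, that is, bounds for weighted sums of $D$ and $D_*$. Subsequently, Xu \cite[Theorem 3.2]{Xu} improved \eqref{chen} to
\begin{equation}\label{xu}
D\le\|EA^\dagger\|_F^2+\|EB^\dagger\|_F^2-\alpha_1-\alpha_2,
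\end{equation}
with the nonnegative quantities $\alpha_i$ of Theorem~\ref{thm:alpha} below. The six other theorems of \cite{Xu} give a bound in terms of ranks, an improvement of \eqref{li}, two lower bounds, and combined upper and lower bounds with free parameters.

The only proofs of these results known to us are the original ones. They start from singular value decompositions (SVDs) of $A$ and $B$ and from a lemma of \cite{Chen}. Eight matrix products are then computed in block form to reach \eqref{xu}, and twelve more for the remaining bounds. The rank bound uses a trace inequality for Hermitian matrices.

We prove \eqref{xu}, and the six other theorems as well, without these ingredients. The block computations are replaced by one identity containing a free matrix $W$. The choice $W=A^\dagger$ gives \eqref{xu} together with its lower counterpart. The choices $W=I$ and $W=A^\dagger A$ give the other bounds involving $E$, and for these the substitution $M\mapsto(M^\dagger)^*$ supplies half of the estimates with no further work.

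The underlying relation $P_B^\perp E=-P_B^\perp A$ is classical. It belongs to the projection calculus of Wedin \cite{Wedin} and Stewart \cite{Stewart}, and the same idea yields the operator gap estimate in \cite[Lemma 2.5]{DP}, attributed there to Markus. Lemma~\ref{lem:split} is a standard trace calculation, which takes the place of \cite[Lemma 2.3]{Chen}. The three cases of Lemma~\ref{lem:pyth} that we need are computed separately, in SVD coordinates, in \cite{Xu}. The passage to Moore--Penrose inverses is implicit in \cite[Corollary 2.1]{Xu}, although the proofs of the theorems there do not use it. Our contribution is the reduction of all the theorems to these few facts, and the observations in Remarks~\ref{rem:exact}--\ref{rem:comb}.

Section~\ref{sec:pre} contains the two lemmas and the symmetries. The bounds are proved in Section~\ref{sec:main} and compared on an example in Section~\ref{sec:num}.

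\section{Preliminaries}\label{sec:pre}

We use the Penrose equations ($MM^\dagger M=M$, $M^\dagger MM^\dagger=M^\dagger$, and $MM^\dagger$, $M^\dagger M$ are Hermitian), their consequences $(M^\dagger)^\dagger=M$ and $(M^*)^\dagger=(M^\dagger)^*$, and the inequalities
\begin{equation}\label{norm}
\|MZ\|_F\le\|M\|_2\|Z\|_F,\qquad \|ZM\|_F\le\|Z\|_F\|M\|_2.
\end{equation}

The first lemma reduces the study of $D$ to that of the one-sided deviation
\[
d(A,B):=\|P_B^\perp P_A\|_F^2.
\]

\begin{lemma}\label{lem:split}
We have $D=d(A,B)+d(B,A)$ and $d(A,B)-d(B,A)=r-s$. Hence $D=2d(A,B)=2d(B,A)$ when $s=r$.
\end{lemma}

\begin{proof}
Put $c=\tr(P_AP_B)$. Expanding $\|Z\|_F^2=\tr(Z^*Z)$ gives $d(A,B)=r-c$, $d(B,A)=s-c$, and $D=r+s-2c$.
\end{proof}

The second lemma brings in the perturbation.

\begin{lemma}\label{lem:pyth}
For every matrix $W$ with $n$ rows,
\begin{equation}\label{pyth}
\|P_B^\perp AW\|_F^2=\|EW\|_F^2-\|P_BEW\|_F^2.
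\end{equation}
\end{lemma}

\begin{proof}
Since $P_B^\perp B=0$, we have $EW=P_BEW-P_B^\perp AW$. The two terms have orthogonal column spaces, so the Pythagorean theorem applies.
\end{proof}

The matrices $E$ and $\Et$ are linked by
\begin{equation}\label{link}
P_BEA^\dagger A=BA^\dagger A-BB^\dagger A=-B\Et A.
\end{equation}

A statement proved for all pairs $(A,B)$ remains true after either of the following substitutions.

\smallskip
\noindent\emph{Interchange.} Replace $(A,B)$ by $(B,A)$. Then $E$ and $\Et$ merely change sign.

\smallskip
\noindent\emph{Duality.} Replace $(A,B)$ by $(\widehat A,\widehat B)$, where $\widehat M=(M^\dagger)^*$. Since $\widehat M^\dagger=M^*$, we have $P_{\widehat M}=(MM^\dagger)^*=P_M$ and $P_{\widehat M^*}=(M^\dagger M)^*=P_{M^*}$. Thus all four projections, and the deviations $d$ formed from them, are unchanged, while
\begin{equation}\label{dual}
\|A\|_2\leftrightarrow\|A^\dagger\|_2,\quad
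\|B\|_2\leftrightarrow\|B^\dagger\|_2,\quad
E\mapsto\Et^*,\quad \Et\mapsto E^*,\quad
B\Et A\mapsto(A^\dagger EB^\dagger)^*.
\end{equation}

\section{Main results}\label{sec:main}

Each upper bound is proved together with the corresponding lower bound. We begin with the estimate in terms of ranks.

\begin{theorem}[{\cite[Theorem 3.1]{Xu}}]
We have $|s-r|\le D\le\min\{s+r,\,2m-s-r\}$.
\end{theorem}

\begin{proof}
By \eqref{norm}, $0\le d(A,B)\le\min\{\|P_A\|_F^2,\|P_B^\perp\|_F^2\}=\min\{r,m-s\}$. By interchange, $0\le d(B,A)\le\min\{s,m-r\}$. Both bounds now follow from Lemma~\ref{lem:split}.
\end{proof}

\subsection{Upper and lower bounds}

The next theorem contains the principal estimate \eqref{xu}.

\begin{theorem}[{\cite[Theorems 3.2 and 3.4]{Xu}}]\label{thm:alpha}
Put
\begin{align*}
\alpha_1&=\max\bigg\{\frac{\|B^\dagger EA^\dagger\|_F^2}{\|B^\dagger\|_2^2},\frac{\|B\Et A\|_F^2}{\|A\|_2^2}\bigg\},&
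\alpha_1'&=\min\big\{\|B\|_2^2\|B^\dagger EA^\dagger\|_F^2,\ \|A^\dagger\|_2^2\|B\Et A\|_F^2\big\},\\
\alpha_2&=\max\bigg\{\frac{\|A^\dagger EB^\dagger\|_F^2}{\|A^\dagger\|_2^2},\frac{\|A\Et B\|_F^2}{\|B\|_2^2}\bigg\},&
\alpha_2'&=\min\big\{\|A\|_2^2\|A^\dagger EB^\dagger\|_F^2,\ \|B^\dagger\|_2^2\|A\Et B\|_F^2\big\}.
\end{align*}
Then
\begin{equation}\label{alpha}
\|EA^\dagger\|_F^2+\|EB^\dagger\|_F^2-\alpha_1'-\alpha_2'\le D\le
\|EA^\dagger\|_F^2+\|EB^\dagger\|_F^2-\alpha_1-\alpha_2.
\end{equation}
When $s=r$, we also have
\[
2\max\big\{\|EA^\dagger\|_F^2-\alpha_1',\ \|EB^\dagger\|_F^2-\alpha_2'\big\}\le D\le
2\min\big\{\|EA^\dagger\|_F^2-\alpha_1,\ \|EB^\dagger\|_F^2-\alpha_2\big\}.
\]
\end{theorem}

\begin{proof}
Let $X=P_BEA^\dagger$. Taking $W=A^\dagger$ in \eqref{pyth} gives $d(A,B)=\|EA^\dagger\|_F^2-\|X\|_F^2$. By the Penrose equations and \eqref{link},
\[
B^\dagger X=B^\dagger EA^\dagger,\qquad XA=-B\Et A,\qquad X=B(B^\dagger X)=(XA)A^\dagger.
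\]
Applying \eqref{norm} to these four products yields $\alpha_1\le\|X\|_F^2\le\alpha_1'$, that is,
\[
\|EA^\dagger\|_F^2-\alpha_1'\le d(A,B)\le\|EA^\dagger\|_F^2-\alpha_1.
\]
By interchange, $\|EB^\dagger\|_F^2-\alpha_2'\le d(B,A)\le\|EB^\dagger\|_F^2-\alpha_2$. Lemma~\ref{lem:split} gives both assertions.
\end{proof}

\begin{remark}\label{rem:exact}
Suppose that $\|A\|_2\|A^\dagger\|_2=1$ or $\|B\|_2\|B^\dagger\|_2=1$. Then the maximum defining $\alpha_i$ and the minimum defining $\alpha_i'$ share an entry. As $\alpha_i\le\alpha_i'$, the two are equal, and all the bounds of Theorem~\ref{thm:alpha} are equalities. This explains why they are attained in both examples of \cite[Section 4]{Xu}, where $A$ has rank one.
\end{remark}

The remaining bounds come from the residual $\rho(A,B):=\|P_B^\perp A\|_F^2$. Taking $W=I$ and $W=A^\dagger A$ in \eqref{pyth}, and using \eqref{link}, we get
\begin{equation}\label{rho}
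\rho(A,B)=\|E\|_F^2-\|P_BE\|_F^2=\|EA^\dagger A\|_F^2-\|B\Et A\|_F^2.
\end{equation}
Since $P_B^\perp P_A=(P_B^\perp A)A^\dagger$ and $P_B^\perp A=(P_B^\perp P_A)A$, it follows from \eqref{norm} that
\begin{equation}\label{sandwich}
\frac{d(A,B)}{\|A^\dagger\|_2^2}\le\rho(A,B)\le\|A\|_2^2\,d(A,B).
\end{equation}

\begin{theorem}[{\cite[Theorems 3.3 and 3.5]{Xu}}]\label{thm:beta}
For $M\in\{A,B\}$, write $e_M=\|E\|_F^2-\|P_ME\|_F^2$ and $\widetilde e_M=\|\Et\|_F^2-\|\Et P_M\|_F^2$. Put
\begin{align*}
\beta_1&=\min\big\{\|A^\dagger\|_2^2\,e_B,\ \|A\|_2^2\,\widetilde e_B\big\},&
\beta_1'&=\max\big\{e_A/\|B\|_2^2,\ \widetilde e_A/\|B^\dagger\|_2^2\big\},\\
\beta_2&=\min\big\{\|B^\dagger\|_2^2\,e_A,\ \|B\|_2^2\,\widetilde e_A\big\},&
\beta_2'&=\max\big\{e_B/\|A\|_2^2,\ \widetilde e_B/\|A^\dagger\|_2^2\big\}.
\end{align*}
Then
\begin{equation}\label{beta}
\beta_1'+\beta_2'\le D\le\beta_1+\beta_2.
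\end{equation}
When $s=r$, we also have $2\max\{\beta_1',\beta_2'\}\le D\le2\min\{\beta_1,\beta_2\}$.
\end{theorem}

\begin{proof}
By \eqref{rho}, the middle term of \eqref{sandwich} is $e_B$. Duality therefore turns \eqref{sandwich} into
\[
\frac{d(A,B)}{\|A\|_2^2}\le\widetilde e_B\le\|A^\dagger\|_2^2\,d(A,B).
\]
Together with \eqref{sandwich}, this says that $\beta_2'\le d(A,B)\le\beta_1$. By interchange, $\beta_1'\le d(B,A)\le\beta_2$. Now apply Lemma~\ref{lem:split}.
\end{proof}

\begin{remark}\label{rem:gamma}
The identity \eqref{rho} and its dual give
\[
e_B=\|EA^\dagger A\|_F^2-\|B\Et A\|_F^2,\qquad
\widetilde e_B=\|A^\dagger A\Et\|_F^2-\|A^\dagger EB^\dagger\|_F^2,
\]
and interchange gives the corresponding formulas for $e_A$ and $\widetilde e_A$. Inserting them in Theorem~\ref{thm:beta} produces \cite[Corollaries 3.1 and 3.2]{Xu}. The bounds in those corollaries thus always have the same values as the bounds in Theorem~\ref{thm:beta}.
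\end{remark}

\subsection{Combined upper and lower bounds}

For $M\in\{A,B\}$ and $t\in[0,1]$, we follow \cite{Xu} in using the positive weights
\[
I_M(t)=\frac{t}{\|M^\dagger\|_2^2}+\frac{1-t}{\|M\|_2^2},\qquad
J_M(t)=t\|M\|_2^2+(1-t)\|M^\dagger\|_2^2
\]
and the functions
\begin{align*}
\Phi(t)&=t\big(\|E\|_F^2-\|A\Et B\|_F^2\big)+(1-t)\big(\|\Et\|_F^2-\|B^\dagger EA^\dagger\|_F^2\big),\\
\Psi(t)&=t\big(\|E\|_F^2-\|B\Et A\|_F^2\big)+(1-t)\big(\|\Et\|_F^2-\|A^\dagger EB^\dagger\|_F^2\big).
\end{align*}

\begin{theorem}[{\cite[Theorems 3.6 and 3.7]{Xu}}]\label{thm:comb}
For all $\lambda,\mu\in[0,1]$,
\begin{subequations}
\begin{align}
D+\min\bigg\{\frac{I_A(\lambda)}{I_B(\lambda)},\frac{I_B(\mu)}{I_A(\mu)}\bigg\}D_*
&\le\frac{\Phi(\lambda)}{I_B(\lambda)}+\frac{\Psi(\mu)}{I_A(\mu)},\label{c1}\\
D+\max\bigg\{\frac{J_A(\lambda)}{J_B(\lambda)},\frac{J_B(\mu)}{J_A(\mu)}\bigg\}D_*
&\ge\frac{\Phi(\lambda)}{J_B(\lambda)}+\frac{\Psi(\mu)}{J_A(\mu)},\label{c2}
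\end{align}
\end{subequations}
and
\begin{equation}\label{c3}
\frac{\Phi(\lambda)+\Psi(\mu)}{\max\{J_A(\lambda),J_B(\lambda),J_A(\mu),J_B(\mu)\}}
\le D+D_*\le
\frac{\Phi(\lambda)+\Psi(\mu)}{\min\{I_A(\lambda),I_B(\lambda),I_A(\mu),I_B(\mu)\}}.
\end{equation}
When $s=r$, we also have
\begin{subequations}
\begin{align}
I_A(\mu)D+I_B(\mu)D_*&\le2\Psi(\mu)\le J_A(\mu)D+J_B(\mu)D_*,\label{c4}\\
I_B(\lambda)D+I_A(\lambda)D_*&\le2\Phi(\lambda)\le J_B(\lambda)D+J_A(\lambda)D_*.\label{c5}
\end{align}
\end{subequations}
\end{theorem}

\begin{proof}
The first formula in \eqref{rho}, applied to the pair $(B^*,A^*)$, reads $\rho(B^*,A^*)=\|E\|_F^2-\|EA^\dagger A\|_F^2$. Adding the second formula for $\rho(A,B)$ gives
\begin{equation}\label{sum}
\Psi(1)=\rho(A,B)+\rho(B^*,A^*).
\end{equation}
Estimating each term by \eqref{sandwich}, we obtain the case $\mu=1$ of
\begin{equation}\label{psi}
I_A(\mu)d(A,B)+I_B(\mu)d(B^*,A^*)\le\Psi(\mu)\le J_A(\mu)d(A,B)+J_B(\mu)d(B^*,A^*).
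\end{equation}
By \eqref{dual}, its dual is the case $\mu=0$. All three members are affine in $\mu$, so \eqref{psi} holds on $[0,1]$. By interchange,
\begin{equation}\label{phi}
I_B(\lambda)d(B,A)+I_A(\lambda)d(A^*,B^*)\le\Phi(\lambda)\le J_B(\lambda)d(B,A)+J_A(\lambda)d(A^*,B^*).
\end{equation}

Lemma~\ref{lem:split} gives $D=d(A,B)+d(B,A)$ and $D_*=d(A^*,B^*)+d(B^*,A^*)$. Dividing the left inequalities in \eqref{psi} and \eqref{phi} by $I_A(\mu)$ and $I_B(\lambda)$, respectively, and adding, we get \eqref{c1}. The right inequalities, divided by $J_A(\mu)$ and $J_B(\lambda)$, give \eqref{c2}. Adding \eqref{psi} and \eqref{phi} as they stand gives \eqref{c3}. When $s=r$, we have $d(A,B)=d(B,A)=D/2$ and $d(A^*,B^*)=d(B^*,A^*)=D_*/2$, so \eqref{psi} and \eqref{phi} become \eqref{c4} and \eqref{c5}.
\end{proof}

The dual of \eqref{sum} is the Pythagorean form of Wedin's three-term decomposition of the difference of two Moore--Penrose inverses \cite[Theorem 2.1]{Wedin}. It is derived by SVDs in \cite[Lemma 2.2]{XuMP}.

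\begin{remark}\label{rem:comb}
Regard $\beta_1$ and $\beta_2'$ as functions of $(A,B)$. Like $d$, they are invariant under duality, which exchanges their two entries. By definition, the left inequality in \eqref{sandwich} holds with $\beta_1$ in place of $d$, and the right one holds with $\beta_2'$ in place of $d$. The same replacements are therefore valid in \eqref{psi} and \eqref{phi}. Consequently, the upper (lower) estimates of Theorem~\ref{thm:comb} remain true when $D$ and $D_*$ are replaced by the upper (lower) bounds that Theorem~\ref{thm:beta} gives for $(A,B)$ and $(A^*,B^*)$, the equal-rank bounds being used when $s=r$. Thus no choice of $\lambda,\mu\in[0,1]$ improves on two applications of Theorem~\ref{thm:beta}.
\end{remark}

\section{A numerical example}\label{sec:num}

In view of Remark~\ref{rem:exact}, we compare Theorems~\ref{thm:alpha} and~\ref{thm:beta} on matrices whose condition numbers both exceed one.

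\begin{example}\label{ex}
Let $A=\operatorname{diag}(1,2,4)$ and $B=(1+\varepsilon)\operatorname{diag}(1,0,4)$ with $\varepsilon>0$, so that $D=1$.
\end{example}

Put $\delta=\varepsilon/(1+\varepsilon)$ and $\tau=\varepsilon^2+\delta^2$. Then $EA^\dagger=\operatorname{diag}(\varepsilon,-1,\varepsilon)$, $EB^\dagger=\operatorname{diag}(\delta,0,\delta)$, and
\[
\alpha_1'=16\alpha_1=17\varepsilon^2,\qquad
\alpha_2'=16\alpha_2=17\delta^2,\qquad
e_A=\widetilde e_A=0,\qquad e_B=4,\qquad \widetilde e_B=\tfrac14.
\]
Table~\ref{tab} collects the resulting bounds.

\begin{table}[ht]
\centering
\begin{tabular}{ccc}
\toprule
Estimate & Lower bound for $D$ & Upper bound for $D$\\
\midrule
\eqref{chen} & -- & $1+2\tau$\\
\eqref{alpha} & $1-15\tau$ & $1+15\tau/16$\\
\eqref{beta} & $1/4$ & $4$\\
\bottomrule
\end{tabular}
\caption{Bounds for $D=1$ in Example~\ref{ex}.}\label{tab}
\end{table}

As $\varepsilon\to0$, both bounds in \eqref{alpha} tend to the true value, while those in \eqref{beta} stay fixed. For $\varepsilon\ge2$ we have $\tau>4$, and \eqref{beta} is the sharper estimate on both sides. Hence neither of \eqref{alpha} and \eqref{beta} is always better than the other.

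\begin{thebibliography}{9}

\bibitem{Chen}
Y.~Chen, X.~Chen, and W.~Li.
On perturbation bounds for orthogonal projections.
\emph{Numer. Algorithms}, 73:433--444, 2016.

\bibitem{DP}
R.~Duong and F.~Philipp.
The effect of perturbations of linear operators on their polar decomposition.
arXiv:1602.05304, 2016.

\bibitem{Li}
W.~Li, Y.~Chen, S.~Vong, and Q.~Luo.
Some refined bounds for the perturbation of the orthogonal projection and the generalized inverse.
\emph{Numer. Algorithms}, 79:657--677, 2018.

\bibitem{Stewart}
G.~W. Stewart.
On the perturbation of pseudo-inverses, projections and linear least squares problems.
\emph{SIAM Rev.}, 19:634--662, 1977.

\bibitem{Sun}
J.-G. Sun.
The stability of orthogonal projections (in Chinese).
\emph{J. Graduate School}, 1:123--133, 1984.

\bibitem{Wedin}
P.-\AA. Wedin.
Perturbation theory for pseudo-inverses.
\emph{BIT}, 13:217--232, 1973.

\bibitem{Xu}
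X.~Xu.
On the perturbation of an $L^2$-orthogonal projection.
\emph{J. Comput. Appl. Math.}, 368:112327, 2020. Numbering follows arXiv:1809.00200.

\bibitem{XuMP}
X.~Xu.
On the perturbation of the Moore--Penrose inverse of a matrix.
arXiv:1809.00203, 2018.

\end{thebibliography}

\end{document}
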